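# Jump-preserving regression using local linear fitting: a short proof of a corrected consistency theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the estimator of Gijbels, Lambert and Qiu, which chooses at each point among a left, a right and a two-sided local linear fit. Their main theorem asserts the almost sure rate $\sqrt{\ln n/(nh_n)}$, away from and near the jumps, for an equally spaced design and iid errors with finite variance. We show that the statement in their 2004 discussion paper is false in two respects: the jump points themselves must be excluded, and a finite variance is not enough. We give a short, self-contained proof of all its other conclusions, with the same rate, regions, bandwidths and thresholds, under the added condition $\max_{i\le n}\varepsilon_i^2=o(nh_n)$ a.s. A finite third moment implies this condition. The condition is also necessary when there is at least one jump, $h_n$ is nonincreasing and $nh_n^3$ is nondecreasing. The proof uses summation by parts, one exponential inequality, and the fact that a step is not a straight line.

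KEY WORDS: Jump-preserving estimation, Local linear fit, Moment condition, Moving sums, Strong consistency, Summation by parts.

## 1 Introduction

A two-sided smoother blurs the jumps of a regression curve. A one-sided smoother avoids this if it looks in the correct direction, but it has a larger variance. Gijbels, Lambert and Qiu (2004), referred to below as GLQ, let the residual mean squares decide between these options at each point. Their main result, Theorem 3.2 of that paper, states a rate of strong consistency for the resulting estimator.

Their proof has two separate components. The first is a uniform rate for the three local linear fits. It is obtained by truncating the errors, discretising the design interval and dividing the sums into blocks, following Qiu (2003) and Masry (1996). The second consists of explicit expansions of the residual mean squares, away from and on either side of a jump, for whose proofs the reader is referred to Qiu (2003).

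This paper replaces both components by one comparison. Whether or not a window contains a jump, the least squares problem for the data is close to the least squares problem for the noiseless curve. The comparison has three useful features: (i) it treats the fitted value and the residual mean square together; (ii) its error is bounded by unweighted sums over at most $n^2$ blocks of indices, so that uniformity in $x$ is automatic; and (iii) it expresses the effect of a jump as a squared distance, which is seen to be positive without being computed.

The theorem cannot be proved exactly as GLQ state it. Its pointwise assertion fails at a jump point, even for normal errors, and each of its three assertions can fail if the errors have only a finite variance. We therefore exclude the jump points and add a condition, called (M), on the largest error. For curves with a jump and bandwidths with $h_n$ nonincreasing and $nh_n^3$ nondecreasing, we show that the corrected conclusions hold if and only if (M) does.

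Combining one-sided and two-sided fits goes back to McDonald and Owen (1986) and Hall and Titterington (1992). The closest earlier works are Qiu (2003) and GLQ. The last step of our proof, in which a gap between residual mean squares forces the correct choice, is theirs. The method is reviewed by Gijbels (2008), and Čížek and Koo (2021) study jump-preserving estimation in varying-coefficient time series models. Matsuoka and Torrent (2026) give uniform rates for fixed design kernel averages of dependent data, with more than four moments in the almost sure case. A journal version of GLQ appeared as Gijbels, Lambert and Qiu (2007). We have not examined its text, and our comparisons and corrections refer to the 2004 version.

Our tools are classical. Integration or summation by parts is a familiar device for kernel smoothers; see Mack and Silverman (1982) and Wu and Zhao (2007), who combine it with strong approximations. Our bounds on moving sums are variants of results of Chow (1973) and Lai (1974), and we prove them directly by the truncation method of Fuk and Nagaev (1971). No result from these papers is assumed.

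Section 2 describes the model, two preliminary results and the estimator. The consistency theorem is stated in Section 3, and Section 4 shows why the two corrections are needed. All proofs are in the Appendix.

## 2 Estimation procedure

### 2.1 Model and preliminary results

The observations are
$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n.$$
The procedure involves a kernel $K$, a bandwidth $h=h_n$ and a threshold $u_n$. We work under the conditions of GLQ.

**(C1)** $\varepsilon_1,\varepsilon_2,\dots$ is a single iid sequence with mean zero and variance $\sigma^2<\infty$.

**(C2)** $f$ has jumps of nonzero size at $s_1,\dots,s_m\in(0,1)$, where it is right-continuous. Elsewhere on $[0,1]$ it is twice differentiable, with $f''$ bounded.

**(C3)** $K$ is a symmetric probability density whose support is $[-1/2,1/2]$. It is Lipschitz on this interval and zero outside it.

**(C4)** $h_n\to0$, $nh_n^3\to\infty$, $nh_n^5/\ln n\to0$ and $u_n\to0$.

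In (C3) the support is the whole interval, so every nondegenerate subinterval has positive mass. GLQ rely on such positivity when they take their constants $C^2_{\tau,r}$ and $C^2_{\tau,c}$ to be nonzero.

Write $N=N_n=nh_n$ and $\eta_n=\sqrt{\ln n/N}$. Condition (C4) gives
$$n^{2/3}\le N\le n^{5/6}\ \text{ for large } n,\qquad h^2+1/N=o(\eta_n).\tag{2.1}$$
The additional condition is
$$\max_{i\le n}\varepsilon_i^2=o(nh_n)\quad a.s.\tag{M}$$

For $p>0$, the Borel–Cantelli lemmas show that $\max_{i\le n}|\varepsilon_i|=o(n^{1/p})$ a.s. if and only if $E|\varepsilon_1|^p<\infty$. Hence $E|\varepsilon_1|^3<\infty$ implies (M) for every bandwidth allowed by (C4). If $h_n$ is proportional to $n^{-\alpha}$, with $1/5\le\alpha<1/3$, then
$$\text{(M)}\iff E|\varepsilon_1|^{2/(1-\alpha)}<\infty.\tag{2.2}$$

Let $K_\ell(t)=K(t)I[t<0]$, $K_r(t)=K(t)I[t\ge0]$ and $K_c=K$. For a given $x$, put $t_i=(x_i-x)/h$. For $j\in\{\ell,r,c\}$, the weighted residual mean square is
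$$\mathrm{WRMS}_j(x)=\min_{a,b}\frac{\sum_i(Y_i-a-bt_i)^2K_j(t_i)}{\sum_iK_j(t_i)},$$
and the local linear estimate $\widehat a_j(x)$ is the minimising $a$. The *windows* of the three fits are $[x-h/2,x)$, $[x,x+h/2]$ and their union.

We compare this with a noiseless problem. For a bounded measurable function $F$ on $[-1/2,1/2]$, let
$$R_j(F)=\min_{a,b}\frac{\int(F(t)-a-bt)^2K_j(t)\,dt}{\int K_j(t)\,dt},$$
and let $A_j(F)$ be the minimising $a$. We apply these definitions to $F_x(t)=f(x+ht)$.

The noise enters through the quantities
$$Q_j(x)=\frac{\sum_i\varepsilon_i^2K_j(t_i)}{\sum_iK_j(t_i)},\qquad S(Z;x)=\frac1N\max_B\Big|\sum_{i\in B}Z_i\Big|.$$
Here $Z=(Z_i)$ is any sequence, and $B$ ranges over the blocks of consecutive indices $i$ with $|x_i-x|\le h/2$.

The first proposition is deterministic, and it holds whether or not $x$ is near a jump.

**Proposition 2.1** *Assume (C2)–(C4), and put $e(x)=S(\varepsilon;x)+1/N$. There is a constant $C$, depending only on $f$ and $K$, such that for all large $n$, all $j\in\{\ell,r,c\}$ and all $x\in[h,1-h]$ with $e(x)\le1$,*
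$$\begin{aligned}
|\widehat a_j(x)-A_j(F_x)|&\le Ce(x),\\
|\mathrm{WRMS}_j(x)-Q_j(x)-R_j(F_x)|&\le Ce(x),\\
|Q_j(x)-\sigma^2|&\le C\,S(\varepsilon^2-\sigma^2;x).
\end{aligned}$$

The second proposition involves neither the curve nor the kernel.

**Proposition 2.2** *Under (C1), (C4) and (M), almost surely,*
$$\sup_xS(\varepsilon;x)=O(\eta_n)\qquad\text{and}\qquad\sup_xS(\varepsilon^2-\sigma^2;x)\to0.$$

### 2.2 The estimator

Let
$$\mathrm{diff}(x)=\mathrm{WRMS}_c(x)-\min\{\mathrm{WRMS}_\ell(x),\mathrm{WRMS}_r(x)\}.$$
The estimator, denoted by $\widehat f_4$ in GLQ, is
$$\widehat f(x)=\begin{cases}
\widehat a_c(x)&\text{if }\mathrm{diff}(x)\le u_n,\\
\widehat a_\ell(x)&\text{if }\mathrm{diff}(x)>u_n\text{ and }\mathrm{WRMS}_\ell(x)<\mathrm{WRMS}_r(x),\\
\widehat a_r(x)&\text{if }\mathrm{diff}(x)>u_n\text{ and }\mathrm{WRMS}_\ell(x)>\mathrm{WRMS}_r(x),\\
(\widehat a_\ell(x)+\widehat a_r(x))/2&\text{otherwise.}
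\end{cases}\tag{2.3}$$

## 3 Consistency

Let $\Delta(x)$ be the distance from $x$ to the nearest jump, with $\Delta=\infty$ if $m=0$. For constants $\rho>0$ and $0<\delta<1/4$, and for large $n$, the three regions considered by GLQ are
$$\begin{aligned}
D_1&=\{x\in[\rho,1-\rho]:\Delta(x)>h/2\},\\
D_2&=\{x:\Delta(x)\le h/2\},\\
D_{2,\delta}&=\{x:\delta h\le\Delta(x)\le(1/2-\delta)h\}.
\end{aligned}$$
Since $D_2$ shrinks with $n$, a pointwise statement on it needs a parametrisation. As in GLQ, we write its points as $s+\tau h$, where $s$ is a jump and $|\tau|\le1/2$.

**Theorem 3.1** *Assume (C1)–(C4) and (M). Then, with probability one:*

*(i)*
$$\sup_{x\in D_1}\sqrt{\frac{nh_n}{\ln n}}\,|\widehat f(x)-f(x)|=O(1);$$

*(ii) for every jump $s$ and every $\tau$ with $0<|\tau|\le1/2$,*
$$\sqrt{\frac{nh_n}{\ln n}}\,|\widehat f(s+\tau h_n)-f(s+\tau h_n)|=O(1);$$

*(iii)*
$$\sup_{x\in D_{2,\delta}}\sqrt{\frac{nh_n}{\ln n}}\,|\widehat f(x)-f(x)|=O(1).$$

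This is Theorem 3.2 of GLQ with (M) added and $\tau=0$ removed. One might instead read their pointwise assertion as concerning a fixed $x\in(0,1)$. Such a point is either a jump, which is the case $\tau=0$, or is eventually covered by (i) with $\rho$ small.

Without (M), the assertions near the jumps remain true in probability.

**Proposition 3.1** *Under (C1)–(C4) alone, the quantities in (ii) and (iii) of Theorem 3.1 are $O_P(1)$.*

## 4 Necessity of the corrections

The results of this section are not used in the proof of Theorem 3.1.

### 4.1 The jump points

At a jump both one-sided lines fit well, but only the right one estimates $f(s)$. The residual mean squares cannot tell which one this is.

**Proposition 4.1** *Assume (C1), (C3) and (C4). Let $f(x)=I[x\ge1/2]$, and let the errors be symmetric, for instance normal. Then for all large odd $n$,*
$$P\big(|\widehat f(1/2)-f(1/2)|\ge1/2\big)\ge1/2.$$

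### 4.2 The condition on the errors

A single error of order $\sqrt N$ can raise a residual mean square as much as a jump does. This is the reason for (M).

**Theorem 4.1** *Assume (C1)–(C4), with $h_n$ nonincreasing and $nh_n^3$ nondecreasing. Let $f$ have a jump of size $d$ at $s$. If (M) fails, then for every $\tau<0$ sufficiently close to zero,*
$$P\Big(\limsup_{n\to\infty}|\widehat f(s+\tau h_n)-f(s+\tau h_n)|\ge|d|/4\Big)\ge1/2.$$
*Consequently, in this setting, the conclusions of Theorem 3.1 hold if and only if (M) holds.*

In this situation the failure of (M) destroys both (ii) and, for small $\delta$, (iii). By (2.2), no moment of order less than three suffices for all the bandwidths in (C4).

We do not claim that (M) is necessary for (i) alone. A finite variance is, however, insufficient for that part too.

**Proposition 4.2** *Assume (C1)–(C4), with $K(0)>0$, $h_n=n^{-1/5}$ and $\rho<1/2$. Let the errors be symmetric, with $P(|\varepsilon_1|>y)=y^{-11/5}$ for $y\ge1$. Then*
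$$\eta_n^{-1}\sup_{x\in D_1}|\widehat f(x)-f(x)|\to\infty\quad\text{in probability.}$$

The corresponding gap in GLQ occurs just before their equation (A.17). The block length used there is the integer part of $\sqrt{nh_n/\ln n}$ divided by a truncation level exceeding $\sqrt n$, so it is zero for large $n$.

## Appendix

We begin with two elementary lemmas and then prove Propositions 2.1 and 2.2 and Theorem 3.1. The proofs of the complementary results come last.

**Lemma A.1** *Let $\varphi$ vanish outside $[-1/2,1/2]$ and have total variation $V$ on the real line. For $x\in[h,1-h]$ and any sequence $Z$,*
$$\Big|\frac1N\sum_i\varphi(t_i)-\int\varphi\Big|\le\frac VN,\qquad\Big|\frac1N\sum_i\varphi(t_i)Z_i\Big|\le V\,S(Z;x).$$

**Proof:** The $t_i$ are spaced $1/N$ apart. On $[t_i,t_{i+1}]$, the function $\varphi$ differs from $\varphi(t_i)$ by at most its variation over that interval. Integrating and summing gives the first bound.

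Let $i_0,\dots,i_1$ be the indices with $|t_i|\le1/2$. Since $\varphi(t_{i_1+1})=0$,
$$\sum_i\varphi(t_i)Z_i=\sum_{k=i_0}^{i_1}\{\varphi(t_k)-\varphi(t_{k+1})\}(Z_{i_0}+\dots+Z_k).$$
This gives the second bound. □

**Lemma A.2** *Let the $Z_i$ be iid with mean zero, let $\lambda,a,\theta>0$, and let $q\ge1$ and $N\ge1$. Put $g(y)=y^2$ for $|y|\le1$ and $g(y)=e^a|y|^q$ for $|y|>1$. Then*
$$P\Big(\sup_xS(Z;x)>\theta,\ \max_{i\le n}|Z_i|\le a/\lambda\Big)\le2n^2\exp\{-N\lambda\theta+2N\,Eg(\lambda Z_1)\}.$$

**Proof:** For all real $y$,
$$e^y\,I[|y|\le a]\le1+y+g(y).$$
For $|y|\le1$ this follows from $e^y\le1+y+y^2$. For $y>1$ the right side is at least $e^a$, and for $y<-1$ it is at least $1$. Taking expectations gives
$$E\big(e^{\pm\lambda Z_1}I[|Z_1|\le a/\lambda]\big)\le\exp\{Eg(\lambda Z_1)\}.$$
The supremum involves at most $n^2$ blocks $B$, each with at most $N+1\le2N$ indices. Apply Markov's inequality to $\prod_{i\in B}e^{\pm\lambda Z_i}I[|Z_i|\le a/\lambda]$, and sum over the blocks and the two signs. □

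**Proof of Proposition 2.1:**

By (C2), $f$ is bounded and has bounded variation. The functions $K_j(t)t^kF_x(t)^l$, with $k,l\in\{0,1,2\}$, therefore have total variation bounded uniformly in $x$ and $n$. Put $z(t)=(1,t)^T$. Since $Y_i=F_x(t_i)+\varepsilon_i$, Lemma A.1 gives
$$\begin{aligned}
G&:=\frac1N\sum_iK_j(t_i)z(t_i)z(t_i)^T=\int K_jzz^T+O(1/N),\\
v&:=\frac1N\sum_iK_j(t_i)z(t_i)Y_i=\int K_jzF_x+O(e(x)),\\
w&:=\frac1N\sum_iK_j(t_i)(Y_i^2-\varepsilon_i^2)=\int K_jF_x^2+O(e(x)).
\end{aligned}$$
The matrix $\Gamma_j=\int K_jzz^T$ is fixed and positive definite, so $G$ is invertible for large $n$. The normal equations yield
$$\widehat a_j(x)=(G^{-1}v)_1,\qquad\mathrm{WRMS}_j(x)-Q_j(x)=\frac{w-v^TG^{-1}v}{G_{11}}.\tag{A.1}$$
The same two expressions, evaluated at the three integrals, equal $A_j(F_x)$ and $R_j(F_x)$. They are Lipschitz in $(G,v,w)$ for $G$ near $\Gamma_j$ and $(v,w)$ bounded. This proves the first two inequalities. The third follows from Lemma A.1 with $\varphi=K_j$ and $Z_i=\varepsilon_i^2-\sigma^2$, after division by $G_{11}$. □

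**Proof of Proposition 2.2:**

By (M) and (2.1), almost surely $|\varepsilon_n|^{12/5}\le n$ for all large $n$. The second Borel–Cantelli lemma then gives $E|\varepsilon_1|^{12/5}<\infty$. We apply Lemma A.2 twice with $a=(\ln n)/10$, using
$$N\eta_n^2=\ln n,\qquad e^a\eta_n^{2/5}\le n^{1/10-2/15}(\ln n)^{1/5}\to0.$$

For $Z_i=\varepsilon_i$, take $q=12/5$, $\lambda=\eta_n$ and $\theta=(2\sigma^2+4)\eta_n$. Then $a/\lambda=\sqrt{N\ln n}/10$ and
$$Eg(\lambda Z_1)\le\sigma^2\eta_n^2+e^a\eta_n^{12/5}E|\varepsilon_1|^{12/5}=(\sigma^2+o(1))\eta_n^2.$$

For $Z_i=\varepsilon_i^2-\sigma^2$, fix a rational $\theta>0$, and take $q=6/5$ and $\lambda=4\eta_n^2/\theta$. Then $a/\lambda=\theta N/40$ and
$$Eg(\lambda Z_1)\le e^a\lambda^{6/5}E|Z_1|^{6/5}=o(\eta_n^2).$$

In both cases the bound of Lemma A.2 is at most $n^{-2+o(1)}$, which is summable. In both cases (M) implies that almost surely $\max_{i\le n}|Z_i|\le a/\lambda$ for all large $n$. By the first Borel–Cantelli lemma, almost surely $\sup_xS(Z;x)\le\theta$ for all large $n$. □

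**Proof of Theorem 3.1:**

By Propositions 2.1 and 2.2, there is an event of probability one on which
$$\widehat a_j(x)=A_j(F_x)+O(\eta_n),\qquad\mathrm{WRMS}_j(x)=\sigma^2+R_j(F_x)+o(1),\tag{A.2}$$
uniformly in $j$ and $x\in[h,1-h]$. This interval contains $D_1\cup D_2$ for large $n$. We work on this event.

Call a fit *clean* at $x$ if $x$ is not a jump and there is no jump in the interior of the fit's window. For a clean fit $j$, Taylor's formula gives $F_x(t)=f(x)+hf'(x)t+O(h^2)$ in the interior of the support of $K_j$. The functional $A_j(F)=(\Gamma_j^{-1}\int K_jzF)_1$ is integration against a fixed bounded function, and it maps a line to its intercept. Hence $A_j(F_x)=f(x)+O(h^2)$, and (2.1) gives
$$\widehat a_j(x)=f(x)+O(\eta_n)\quad\text{uniformly over clean fits.}\tag{A.3}$$
It remains to show that $\widehat f$ uses only clean fits.

*Part One: away from the jumps.* If $\Delta(x)\ge h/2$, all three fits are clean. This proves (i), and also (ii) for $|\tau|=1/2$.

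*Part Two: near a jump.* Let $s$ be a jump of size $d$, and let $x=s+\tau h$ with $\delta\le|\tau|\le1/2-\delta$. Put $H_\tau(t)=I[t\ge-\tau]$. Uniformly in $t$ and $\tau$,
$$F_x(t)=f(s-)+d\,H_\tau(t)+O(h).\tag{A.4}$$
Now $\sqrt{R_j(F)}$ is the distance from $F$ to the space of lines in $L^2(K_j\,dt/\int K_j)$. It follows that $R_j(F_x)=d^2R_j(H_\tau)+O(h)$, and that $R_j(H_\tau)$ is continuous in $\tau$.

Let $j_0=\ell$ if $\tau<0$ and $j_0=r$ if $\tau>0$. This fit is clean for large $n$. Since $H_\tau$ is constant on the support of $K_{j_0}$, we have $R_{j_0}(H_\tau)=0$.

For each of the other two fits, $H_\tau$ takes both values $0$ and $1$ on sets of positive $K_j$-measure. No line does this, so $R_j(H_\tau)>0$. By compactness, $d^2R_j(H_\tau)\ge2\gamma$ for some $\gamma>0$ and all $\tau$ under consideration. By (A.2), for all large $n$ and all these $\tau$,
$$\mathrm{WRMS}_j(x)-\mathrm{WRMS}_{j_0}(x)>\gamma>u_n\qquad\text{for both }j\ne j_0.$$
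Rule (2.3) therefore selects $j_0$, and (A.3) proves (iii). Any $\tau$ with $0<|\tau|<1/2$ is covered by taking $\delta$ small enough, which completes (ii). □

**Proof of Proposition 3.1:**

The windows of the points within $h/2$ of a given jump together involve at most $2N+1$ consecutive indices. The supremum of $S(Z;x)$ over these points is thus stochastically dominated by
$$\frac2N\max_{k\le2N+1}|Z_1+\dots+Z_k|.$$
For $Z=\varepsilon$ this is $O_P(N^{-1/2})$, by Kolmogorov's maximal inequality. For $Z=\varepsilon^2-\sigma^2$ it tends to zero, by the strong law of large numbers.

Hence there are constants $\theta_n\to0$ such that, with probability tending to one, $S(\varepsilon;x)\le\eta_n$ and $S(\varepsilon^2-\sigma^2;x)\le\theta_n$ throughout $D_2$. On these events Proposition 2.1 gives (A.2) on $D_2$, with nonrandom bounds on the remainders. The rest of the proof of (ii) and (iii) is deterministic and applies unchanged. □

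**Proof of Proposition 4.1:**

For odd $n$, no design point equals $1/2$. The transformation $Y_i\mapsto1-Y_{n-i}$, $1\le i\le n-1$, then preserves the joint law of these observations. For large $n$ they include all the observations used at $x=1/2$.

At that point the transformation interchanges $\mathrm{WRMS}_\ell$ and $\mathrm{WRMS}_r$ and preserves $\mathrm{WRMS}_c$. It sends $(\widehat a_\ell,\widehat a_r,\widehat a_c)$ to $(1-\widehat a_r,1-\widehat a_\ell,1-\widehat a_c)$. Therefore $\widehat f(1/2)$ and $1-\widehat f(1/2)$ have the same law. Thus $P(\widehat f(1/2)\le1/2)\ge1/2$, whereas $f(1/2)=1$. □

**Proof of Theorem 4.1:**

*Part One: large errors occur infinitely often.* We claim that
$$\sum_kP(\varepsilon_k^2>\beta N_k)=\infty\qquad\text{for every }\beta>0.\tag{A.5}$$
Suppose the sum is finite for some $\beta$, and let $L$ be a positive integer. The sequence $N_n/n^{2/3}=(nh_n^3)^{1/3}$ is nondecreasing, so $N_k\ge L^{2/3}N_n$ for $k\ge Ln$. Grouping the indices $k$ according to $\lfloor k/L\rfloor$ gives
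$$\sum_kP(\varepsilon_k^2>\beta L^{-2/3}N_k)\le L+L\sum_nP(\varepsilon_n^2>\beta N_n)<\infty.$$
Since $L$ is arbitrary, $\varepsilon_k^2/N_k\to0$ a.s. As $N_k$ increases to infinity, this implies (M), a contradiction.

*Part Two: only the left fit is accurate.* As $\tau\uparrow0$, we have $A_r(H_\tau)\to1$ and $A_c(H_\tau)\to1/2$, while $A_\ell(H_\tau)=0$. Fix $\tau\in(-1/2,0)$ with $A_r(H_\tau)>1/2$ and $A_c(H_\tau)>1/4$, and let $x=s+\tau h_n$.

Since $\sum_i\sigma^2i^{-4/3}<\infty$, Kolmogorov's convergence criterion and Kronecker's lemma give $\varepsilon_1+\dots+\varepsilon_n=o(n^{2/3})$ a.s. Hence $e(x)\to0$ a.s. Proposition 2.1 and (A.4) yield, almost surely,
$$\widehat a_j(x)-f(x)=d\,A_j(H_\tau)+o(1),\qquad\mathrm{WRMS}_j(x)=Q_j(x)+d^2R_j(H_\tau)+o(1).$$
For large $n$, every choice in (2.3) other than $\widehat a_\ell$ therefore has error at least $|d|/4$. Since $R_r(H_\tau)\le1$, the left fit is not chosen when $n$ is large and
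$$Q_\ell(x)\ge Q_r(x)+d^2+1.\tag{A.6}$$
It suffices to show that, with probability at least $1/2$, (A.6) holds for infinitely many $n$.

*Part Three: a large error enters the left window.* Choose $t^*\in(-1/2,0)$ with $K(t^*)>0$, and put $k_n=ns+(\tau+t^*)N_n$. The monotonicity assumptions give $0\le N_{n+1}-N_n\le h_n$, so $k_{n+1}-k_n\to s\in(0,1)$. For each large integer $k$ we can thus choose $n=n(k)$ with $|k-k_n|\le1$ and $k\le n\le2k/s$.

At this sample size, $t_k=t^*+O(1/N_n)$ and $N_n\le(2/s)N_k$. Consequently, for some constant $\kappa>0$,
$$Q_\ell(x)\ge\kappa\,\varepsilon_k^2/N_k.$$
Let $E_k$ be the event $\kappa\varepsilon_k^2/N_k>2\sigma^2+d^2+1$. Let $E_k'$ be the event that $Q_r(x)\le2\sigma^2$ at sample size $n(k)$. Together they imply (A.6). Since $EQ_r(x)=\sigma^2$, Markov's inequality gives $P(E_k')\ge1/2$. Moreover, $E_k'$ depends only on the $\varepsilon_i$ with $i>k$.

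Given a large $k_0$, let $T$ be the first $k\ge k_0$ for which $E_k$ occurs. By (A.5) and the second Borel–Cantelli lemma, $T$ is finite a.s. The events $\{T=k\}$ and $E_k'$ are independent, so
$$P\Big(\bigcup_{k\ge k_0}(E_k\cap E_k')\Big)\ge\sum_{k\ge k_0}P(T=k)P(E_k')\ge\frac12.$$
Letting $k_0\to\infty$ finishes the proof. □

**Proof of Proposition 4.2:**

Fix $x\in D_1$. All bounds below are uniform in $x$. By (A.1), $\widehat a_j(x)=\sum_iW_{ji}Y_i$, where $W_{ji}=N^{-1}K_j(t_i)(G^{-1}z(t_i))_1$. Applying (A.3) to noiseless data gives
$$\widehat a_j(x)-f(x)=\sum_iW_{ji}\varepsilon_i+O(\eta_n).$$
The weights are $O(1/N)$ and vanish outside the window of fit $j$. Since $K(0)>0$ and $(\Gamma_j^{-1})_{11}>0$, there are constants $\theta\in(0,1/2)$ and $\kappa>0$ such that, for large $n$, $W_{ji}\ge\kappa/N$ whenever $x_i$ lies in that window and $|t_i|\le\theta$.

Put $y=\sqrt N\ln n$ and $p=P(\varepsilon_1>y)$. For indices $k,k'$ with $-\theta\le t_k<0\le t_{k'}\le\theta$, let $E_{kk'}$ be the event that:

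- $\varepsilon_k>y$ and $\varepsilon_{k'}>y$;
- no other error in the two-sided window exceeds $y$;
- $|\sum_{i\ne k,k'}W_{ji}\varepsilon_i|\le\eta_n$ for all three $j$.

The last two requirements are independent of the first. They hold with probability tending to one, by $Np\to0$ and Chebyshev's inequality. Hence $P(E_{kk'})\ge p^2/2$ for large $n$.

The events $E_{kk'}$ are disjoint, so their union has probability at least $c_1N^2p^2$ for some $c_1>0$. On this union all three estimates, and therefore $\widehat f(x)$, exceed $f(x)$ by at least
$$\kappa y/N-O(\eta_n)=\big(\kappa\sqrt{\ln n}-O(1)\big)\eta_n.$$

For some $c_2>0$, the set $D_1$ contains at least $c_2/h$ points with disjoint two-sided windows. The corresponding unions are independent, so the probability that none occurs is at most $\exp(-c_1c_2N^2p^2/h)$. This tends to zero, because
$$N^2p^2/h=\tfrac14\,n^{1/25}(\ln n)^{-22/5}\to\infty.\qquad\square$$
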